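# How Much of a Network Must Be Read to Estimate Its Graphon?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sorting-and-smoothing estimator of Chan and Airoldi reads every entry of the adjacency matrix. We ask how many entries are needed. For $\alpha$-Hölder graphons whose degree function has a slope bounded above and below, the minimax mean squared error from $Q$ adaptively chosen entries of an $n$-vertex graph has order
$$n^{-\min(\alpha,1)}+Q^{-\alpha/(\alpha+1)}+Q^{-2\alpha/3}.$$
A nonadaptive algorithm attains this rate. A vanishing fraction of the matrix therefore gives the full-data rate at every smoothness except $\alpha=1$. Without a lower bound on the slope, no amount of smoothness brings the error below order $(Q\log Q)^{-1/2}$. The reason is that detecting two communities of bias $\varepsilon$ takes $\varepsilon^{-4}$ queries up to a logarithm, even adaptively.

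## 1. Introduction

A graphon describes a large network by a single function on the unit square. Chan and Airoldi (2014) proposed to estimate it by sorting the vertices by degree and smoothing the sorted adjacency matrix. Their sorting-and-smoothing (SAS) algorithm is designed for large networks, and the largest term in its operation count is the $O(n^2)$ additions spent passing over the matrix. This paper asks whether that pass is necessary.

### 1.1 Reading part of a graph

If the latent labels of the vertices were visible, each entry would be one observation in a bivariate regression. Then $Q$ entries would give error $Q^{-\alpha/(\alpha+1)}$ for an $\alpha$-Hölder graphon, and choosing them adaptively would not help (Castro, Willett and Nowak, 2005). With hidden labels, the same budget must also pay for locating the vertices.

Chan and Airoldi assume that the degree increases with the label at a rate bounded above and below. This makes the graphon identifiable. It also lets a single vertex be located from a sample of its own row. We determine how many queries this saves.

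### 1.2 Related work

Earlier work falls into two groups.

The first concerns estimation from a given data set. Chan and Airoldi state the rate $(\log n)/n$ for Lipschitz graphons with monotone degrees and sparse gradients. The ordering by degree comes from Bickel and Chen (2009). Borgs, Chayes, Cohn and Ganguly (2021) prove consistency of degree sorting under weak assumptions, and Janssen, Lin and Smith (2026) study estimation from other orderings. Gao, Lu and Zhou (2015) and Klopp, Tsybakov and Verzelen (2017) obtain minimax rates for the matrix of edge probabilities. Gao, Lu, Ma and Zhou (2016) allow entries to be missing at random.

Reading a random subset of the entries produces a sparse graph. Corollary 3.6 of Klopp et al. then gives, up to logarithms, error $Q^{-\alpha/(\alpha+1)}$ for $\alpha\le1$ and $Q^{-1/2}$ for $\alpha\ge1$. These are the closest bounds we know. They hold only up to a rearrangement of the labels, and they stop improving at $\alpha=1$.

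The second group concerns edge queries. Goldreich and Trevisan (2003) showed that a graph tester can be replaced, at quadratic cost, by one that reads a random induced subgraph. Rácz and Schiffer (2020) and Huleihel, Mazumdar and Pal (2024) bound the adaptive queries needed to detect a small planted subgraph. Bhattacharjee et al. (2023) and Swartworth and Woodruff (2025) approximate eigenvalues from sampled entries. Wang et al. (2022) estimate functionals of a population of unknown means from noisy samples, a problem close to our first stage.

That stage borrows two devices: multilevel Monte Carlo (Giles, 2008; Giles and Haji-Ali, 2019) and bias correction by Taylor series with split samples (see Jiao and Han, 2020).

### 1.3 Contributions

We propose a probe-and-smooth (PAS) algorithm in Section 3. It learns the distribution of degrees from many vertices, most of which it barely reads. It learns the shape of the graphon from a few vertices, which it reads closely.

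Theorem 1 in Section 4 shows that PAS is minimax optimal up to constants, among all adaptive algorithms, for every $n$, $Q$ and $\alpha>0$. Given enough vertices, hiding the labels leaves the regression rate unchanged exactly when $\alpha\ge1/2$. For $\alpha>1$, PAS reaches the optimal full-data rate $1/n$ in $O(n^{1+1/\alpha})$ operations.

Section 5 shows that the slope of the degree function is what makes this possible. Theorem 2 gives a lower bound of order $\varepsilon^{-4}/\log(1/\varepsilon)$ for adaptively detecting two communities, where the reduction to induced subgraphs gives only $\varepsilon^{-2}$. It also determines the adaptive query complexity of eigenvalue approximation up to logarithms.

## 2. Graphons and edge queries

This section fixes the model and the class of algorithms.

### 2.1 The graphon class

A graphon is a symmetric measurable function $w:[0,1]^2\to[0,1]$. It generates a graph $G$ on $n$ vertices as follows. The labels $U_1,\dots,U_n$ are independent and uniform on $[0,1]$. Given the labels, the entries $G_{ij}=G_{ji}$, $i<j$, are independent Bernoulli$(w(U_i,U_j))$ variables. The degree function is $g(u)=\int_0^1w(u,v)\,dv$.

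Put $r=\lceil\alpha\rceil-1$. The Hölder norm of a function is the largest of the sup norms of its partial derivatives of order at most $r$ and the $(\alpha-r)$-Hölder constants, in $\ell_1$ distance, of those of order $r$.

**Condition 1 (Two-sided slope).** For all $u<v$,
$$\ell(v-u)\le g(v)-g(u)\le L(v-u).$$

This is the degree assumption in Chan and Airoldi's Theorem 3. Fix $L\ge1$ and $0<\ell\le1/5$, and let $\mathcal W_\alpha$ be the class of graphons that satisfy Condition 1 and have Hölder norm at most $L$.

Let $F$ be the distribution function of $g(U_1)$. It is $1/\ell$-Lipschitz, and $F(g(u))=u$.

### 2.2 Query algorithms

**Definition 1.** A *$Q$-query algorithm* reads at most $Q$ entries of $G$. It may be randomized, and may choose each entry after seeing the previous ones. It is *nonadaptive* if its choices do not depend on the answers.

The minimax risk over $Q$-query algorithms is
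$$R_\alpha(n,Q)=\inf_{\widehat w}\sup_{w\in\mathcal W_\alpha}\mathbb E\|\widehat w-w\|^2,$$
where $\|\cdot\|$ is the $L^2$ norm on the unit square or interval. No rearrangement of $\widehat w$ is allowed.

For a random variable we write $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\alpha,L,\ell$ and, where present, $q$.

## 3. The PAS algorithm

The identity $U_i=F(g(U_i))$ suggests estimating the label of a vertex by applying an estimate of $F$ to an estimate of its degree. Unlike a rank, this does not require accurate degrees for all the other vertices.

The algorithm has one parameter, a resolution $K$, which is a sufficiently large power of two. Set aside a *pool* of $m=\lceil K^{2\max(\alpha,1)}\rceil$ vertices. For a vertex $i$ outside the pool, let $p_i$ be the fraction of the pool adjacent to $i$.

A *$d$-probe* of $i$ is the average of $G_{il}$ over $d$ pool vertices $l$, drawn uniformly with replacement. Every probe uses new draws. The pool, the calibration batches and the core below are disjoint.

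> **Algorithm 1 (Probe and smooth).**
>
> *Stage 1: Calibration.* Probe batches of vertices at different depths, and combine the results into an estimate $\check F$ of $F$.
>
> *Stage 2: Smoothing.* Read the entries within a core of about $K^{\alpha+1}$ vertices. Use probes and $\check F$ to estimate labels in the core. Fit a surface at these labels by least squares.

### 3.1 Stage 1: Calibration

**The case $\alpha\le1$.** Let $2^M=K^2$. For $s=0,\dots,M$, take a batch of
$$k_s=\big\lceil K^2\,2^{-s/2}\,2^{\min(s,M-s)/4}\big\rceil$$
vertices. Give each a $2^s$-probe $X$ and, if $s\ge1$, a $2^{s-1}$-probe $X'$. Average $\mathbf 1\{X\le x\}$ over batch $0$, and average $\mathbf 1\{X\le x\}-\mathbf 1\{X'\le x\}$ over each other batch. Let $\check F(x)$ be the sum of these averages.

**The case $\alpha>1$.** Fix a smooth function $\kappa$ supported on $[-1,1]$, with $\int\kappa=1$ and $\int y^j\kappa(y)\,dy=0$ for $1\le j\le r$. Put
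$$f_x(p)=\int\kappa(y)\,\mathbf 1\{p\le x-y/K\}\,dy.$$
Let $J=\lceil2\alpha\rceil$. From $K^3$-probes $X^{(0)},\dots,X^{(J-1)}$ of one vertex, form
$$T_x=\sum_{j=0}^{J-1}\frac{f_x^{(j)}(X^{(0)})}{j!}\prod_{l=1}^{j}\big(X^{(l)}-X^{(0)}\big).$$
Take two batches, of $\lceil K^{2\alpha}\rceil$ and $\lceil K^{2\alpha-1}\rceil$ vertices, and give every vertex a $K^2$-probe $X$. Let $\check F(x)$ be the average of $\mathbf 1\{X\le x\}$ over the first batch plus the average of $T_x-\mathbf 1\{X\le x\}$ over the second.

### 3.2 Stage 2: Smoothing

Let $N=\lceil K^{\alpha+1}\rceil$.

**The case $\alpha\le1$.** Read all entries within a core of $2N$ vertices, and compute an estimate $\widehat\theta$ of the matrix $\theta_{ij}=w(U_i,U_j)$.

- For $\alpha<1$, use the restricted least squares estimator of Klopp et al. (2017).
- For $\alpha=1$, give each core vertex a $K^2$-probe $X_i$, group the vertices by $\lfloor KX_i\rfloor$, and take block averages.

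Let $\widehat F$ be the $L^2$ projection of $\check F$ onto the $1/\ell$-Lipschitz functions from $[0,1]$ to itself. Choose disjoint $K$-element subsets $A,B$ of the core uniformly at random. Give each of their vertices a new $K^2$-probe $X_i$, and set $\widehat U_i=\widehat F(X_i)$. Output a minimizer $\widehat w$ of
$$\sum_{i\in A,\,j\in B}\big(h(\widehat U_i,\widehat U_j)-\widehat\theta_{ij}\big)^2$$
over functions $h$ of Hölder norm at most $L$.

**The case $\alpha>1$.** The core consists of two sets $A,B$ of $N$ vertices each. Read all of $A\times B$, and give each core vertex an $N$-probe $X_i$.

Consider the cells $[k/K,(k+1)/K]$ contained in $[\min_iX_i+2/K,\ \max_iX_i-2/K]$. On each, interpolate $\check F$ by a polynomial of degree $r$ at $r+1$ equally spaced nodes, endpoints included. Continue the first and last polynomials outward. Call the result $\widehat F$, and set $\widehat U_i=\widehat F(X_i)$.

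Let $\mathcal S$ be the space of continuous piecewise polynomials of degree at most $r$ on $\mathbb R$, with knots $1/K,\dots,(K-1)/K$. Fit $h\in\mathcal S\otimes\mathcal S$ by least squares to the values $G_{ij}$ at the points $(\widehat U_i,\widehat U_j)$. Output the fit truncated to $[0,1]$. If there is no cell, or the fit is not unique, output zero.

### 3.3 Complexity

For $\alpha\le1$, Stage 1 uses $\sum_sk_s\lesssim K^2$ vertices and at most $\sum_s2^{s+1}k_s\lesssim K^3$ queries. For $\alpha>1$ it uses $O(K^{2\alpha})$ vertices and $O(K^{2\alpha+2})$ queries. Stage 2 uses $O(N^2+K^3)$ queries. Thus PAS is nonadaptive and needs
$$O\big(K^{2\max(\alpha,1)}\big)\text{ vertices and }O\big(K^{2\alpha+2}+K^3\big)\text{ queries.}\tag{1}$$

For $\alpha>1$, evaluating $\check F$ at the $O(K)$ nodes takes $O(K^{2\alpha+1})$ operations once the probes are known. In a local basis of $\mathcal S$, the normal equations take $O(N^2)$ operations to form. Their matrix is a Kronecker product, so they take $O(K^3)$ to solve. The total is $O(K^{2\alpha+2})$ arithmetic operations.

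For $\alpha<1$ we make no claim of polynomial running time. Luo and Gao (2024) discuss the difficulty of computing $\widehat\theta$.

## 4. Theoretical properties of the PAS algorithm

We bound the error of each stage and then show that no algorithm does better. All proofs are in the appendix.

### 4.1 Accuracy of the calibration

Let $\mathcal P$ be the $\sigma$-field generated by the pool labels. Given $\mathcal P$, the labels, pool rows and probes of different outside vertices are independent. For a $d$-probe $X$ of a vertex with label $U$, two applications of Hoeffding's inequality give
$$\mathbb P\big(|X-g(u)|\ge t\mid U=u\big)\le4e^{-t^2\min(d,m)/2}.\tag{2}$$
The same bound holds for the pool degree $p$, with $d=m$.

**Definition 2.** A function $Z$ of one vertex's label, pool row and probes is *$\sigma$-local at $x$* if, for every $q\ge1$ and every $u$,
$$\mathbb E\big[|Z|^q\mid U=u\big]^{1/q}\lesssim\big(1+|g(u)-x|/\sigma\big)^{-2}.$$

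For example, (2) shows that $\mathbf 1\{X\le x\}-\mathbf 1\{g(U)\le x\}$ is $\min(d,m)^{-1/2}$-local.

**Lemma 1 (Local averages).** Let $Z$ be $\sigma$-local, and let $\bar Z$ be its average over $k\ge1/\sigma$ vertices. For $q\ge2$,
$$\big\|\mathbb E[Z\mid\mathcal P]\big\|_q\lesssim\sigma,\qquad\big\|\bar Z-\mathbb E[Z\mid\mathcal P]\big\|_q\lesssim\sqrt{\sigma/k}.$$

In words, a deeper probe changes the indicator only for vertices whose degree is near $x$. This is why small batches suffice for the expensive probes.

**Lemma 2 (Calibration error).** Let $w\in\mathcal W_\alpha$ and $q\ge2$.

(a) If $\alpha\le1$, then $\|\check F(x)-F(x)\|_q\lesssim K^{-1}$ for $x\in[0,1]$.

(b) If $\alpha>1$, then $\|\check F(x)-F(x)\|_q\lesssim K^{-\alpha}$ for $x\in[g(0)+1/K,\ g(1)-1/K]$.

### 4.2 Accuracy of the smoothing

**Lemma 3 (Risk of PAS).** For every $\alpha>0$ and $w\in\mathcal W_\alpha$, we have $\mathbb E\|\widehat w-w\|^2\lesssim K^{-2\alpha}$.

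For $\alpha>1$ the estimated labels have errors of order $N^{-1/2}$, far larger than the target $K^{-\alpha}$. These errors are nearly centered, and least squares reduces their effect to $K/N\le K^{-\alpha}$.

### 4.3 Lower bounds

**Lemma 4.** For all $n\ge2$ and $Q\ge1$, the risk $R_\alpha(n,Q)$ is at least a constant times each of
$$\text{(a) }Q^{-\alpha/(\alpha+1)},\qquad\text{(b) }Q^{-2\alpha/3},\qquad\text{(c) }n^{-\min(\alpha,1)}.$$

Term (a) is the cost of regression, and (c) is the cost of having only $n$ random labels. Term (b) is the cost of sorting: ordering two groups whose degrees differ by $1/K$ takes $K^2$ queries, and there are $K$ such decisions. Bounds (a) and (b) hold even if $g$ is known.

### 4.4 The minimax rate

Combining these lemmas gives the main result.

**Theorem 1 (Query complexity).** For every $\alpha>0$, $n\ge2$ and $Q\ge1$,
$$R_\alpha(n,Q)\asymp n^{-\min(\alpha,1)}+Q^{-\alpha/(\alpha+1)}+Q^{-2\alpha/3}.$$
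The upper bound is attained by a nonadaptive algorithm.

Comparing the three terms answers the question of the title.

**Corollary 1.** The number of entries necessary and sufficient for the full-data rate $n^{-\min(\alpha,1)}$ has the following order.

| Smoothness | Entries |
|---|---|
| $0<\alpha\le1/2$ | $n^{3/2}$ |
| $1/2\le\alpha\le1$ | $n^{1+\alpha}$ |
| $\alpha\ge1$ | $n^{1+1/\alpha}$ |

The Lipschitz class, for which SAS was proposed, is the only one that requires a constant fraction of the matrix. It is also the only one for which spending the budget on a random induced subgraph is optimal when $n$ is large. Such a subgraph has $O(\sqrt Q)$ vertices, so its risk is at least of order $Q^{-\min(\alpha,1)/2}$ by Lemma 4(c).

## 5. Graphons with nearly flat degrees

Identifiability requires no lower bound on the slope of $g$. We now show that the fast rates do.

### 5.1 Detecting two communities

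Consider signs $Y_{ij}$ on the pairs of $n$ vertices. Under $H_0$ they are independent and uniform. Under $H_1$, a vector $z$ is drawn uniformly from $\{\pm1\}^n$, and the signs are conditionally independent with means $\varepsilon z_iz_j$. The top eigenvalue of a principal submatrix of side $C\varepsilon^{-2}$ distinguishes the two hypotheses, so $O(\varepsilon^{-4})$ queries suffice for large $n$.

**Theorem 2 (Adaptive detection).** Suppose that
$$\varepsilon^2\sqrt{Q(1+\log Q)}\le1/200.$$
For every $n$ and every $Q$-query algorithm, the laws of its transcript under $H_0$ and $H_1$ are within total variation distance $1/8$.

The proof tracks the fourth powers of all Fourier coefficients of the likelihood as a function of $z$. Their weights are updated as the queries are made, which is what accommodates adaptivity.

### 5.2 Consequences

Let $\delta_2(h,w)=\inf_\pi\|h-w(\pi(\cdot),\pi(\cdot))\|$, where $\pi$ ranges over measure-preserving bijections. This loss is at most the $L^2$ loss.

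**Theorem 3 (Smoothness without slope).** For every $n$, $Q$ and $Q$-query algorithm, there is a polynomial graphon $w$ with strictly increasing degree function, and with Hölder norm at most $1$ for every $\alpha$, such that
$$\mathbb E\,\delta_2(\widehat w,w)^2\ge\frac{c}{\sqrt{Q(1+\log Q)}}.$$
Here $c>0$ is an absolute constant.

For $\alpha\ge1$, Corollary 3.6 of Klopp et al. gives squared $\delta_2$ risk $O((\log k)/k)$ from an induced subgraph on $k$ vertices, with no degree assumption. So when $n\ge\sqrt Q$, the optimal rate without Condition 1 is $Q^{-1/2}$ up to logarithms, for every $\alpha\ge1$. With Condition 1 and enough vertices, the exponent tends to $1$ as $\alpha$ grows.

**Corollary 2.** Let $\varepsilon$ be small and $n$ sufficiently large. Suppose an algorithm estimates the largest eigenvalue of every symmetric matrix in $[-1,1]^{n\times n}$ to within $\varepsilon n/3$, with probability at least $2/3$. Then it needs $\Omega(\varepsilon^{-4}/\log(1/\varepsilon))$ entry queries, even if it is adaptive.

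Swartworth and Woodruff (2025) show that a random principal submatrix of side $\varepsilon^{-2}\operatorname{polylog}(1/\varepsilon)$ suffices. Their method is therefore optimal up to logarithms among all entry-query algorithms.

## 6. Conclusion

Under the degree condition of Chan and Airoldi, the number of entries needed to estimate a Hölder graphon is determined up to constants, and adaptivity does not reduce it. The condition itself saves a polynomial factor for every $\alpha>1$.

Two questions remain. We do not know whether the logarithm in Theorem 2 is necessary, or whether the rate in Theorem 1 can be attained in polynomial time for all $\alpha<1$.

## Appendix: Proofs

### A.1 Proof of Lemma 1

The label $U$ is independent of $\mathcal P$. By the inequalities of Minkowski and Jensen, for $j,q\ge1$,
$$\big\|\mathbb E[|Z|^j\mid\mathcal P]\big\|_q\le\int_0^1\mathbb E\big[|Z|^{jq}\mid U=u\big]^{1/q}du\lesssim\sigma,$$
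where the last step uses the lower bound in Condition 1. Taking $j=1$ gives the first claim.

Apply Rosenthal's inequality given $\mathcal P$, take expectations, and use the display with $j=2$ and $j=q$. This gives
$$\mathbb E\big|\bar Z-\mathbb E[Z\mid\mathcal P]\big|^q\lesssim(\sigma/k)^{q/2}+\sigma k^{1-q}.$$
The second term is at most the first because $k\sigma\ge1$. ∎

### A.2 Proof of Lemma 2

**(a)** The variable averaged in batch $s$ is $2^{-s/2}$-local, and $k_s2^{-s/2}\ge1$. Lemma 1 gives
$$\big\|\check F(x)-\mathbb E[\check F(x)\mid\mathcal P]\big\|_q\lesssim K^{-1}\sum_{s=0}^M2^{-\min(s,M-s)/8}\lesssim K^{-1}.$$
The conditional means telescope to $\mathbb P(X\le x\mid\mathcal P)$, where $X$ is a $K^2$-probe. By Lemma 1 again, this is within $O(1/K)$ of $F(x)$ in $L^q$.

**(b)** We have $|f_x^{(j)}|\lesssim K^j$. Condition on $G$ and the labels. The probes $X^{(l)}$ are then independent, with mean $p$ and deviations of order $K^{-3/2}$ in every $L^q$. Hence $T_x$ has bounded conditional moments.

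If we also condition on $X^{(0)}$, the mean of $T_x$ is the Taylor polynomial of $f_x$ about $X^{(0)}$, evaluated at $p$. Therefore
$$\big|\mathbb E[T_x\mid G,\text{labels}]-f_x(p)\big|\lesssim K^JK^{-3J/2}\le K^{-\alpha}.\tag{3}$$

The difference $T_x-\mathbf 1\{g(U)\le x\}$ vanishes unless $|g(U)-x|\le1/K+|X^{(0)}-g(U)|$. By (2) and the Cauchy–Schwarz inequality it is $1/K$-local, and so is $T_x-\mathbf 1\{X\le x\}$. Apply Lemma 1 with $\sigma=1$ to the first batch and with $\sigma=1/K$ to the second. Each average is within $O(K^{-\alpha})$ of its conditional mean in $L^q$.

By (3), the two conditional means add up to
$$\int\kappa(y)\,\mathbb P(p\le x-y/K\mid\mathcal P)\,dy+O(K^{-\alpha}).$$
Lemma 1 replaces the probability by $F(x-y/K)$ at an $L^q$ cost of $O(m^{-1/2})=O(K^{-\alpha})$.

Finally, $g$ has bounded Hölder norm and $g'\ge\ell$, so $F=g^{-1}$ has bounded Hölder norm on $[g(0),g(1)]$. The vanishing moments of $\kappa$ give $\int\kappa(y)F(x-y/K)\,dy=F(x)+O(K^{-\alpha})$. ∎

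### A.3 Proof of Lemma 3 for $\alpha\le1$

Write $\|\cdot\|_{AB}$ for the root mean square over $A\times B$.

**The core.** We first show that the average of $\mathbb E(\widehat\theta_{ij}-\theta_{ij})^2$ over distinct core vertices is $O(K^{-2\alpha})$.

For $\alpha<1$, Corollary 2.7(ii) of Klopp et al., with their $r=\rho_n=1$, bounds this average by $O(N^{-2\alpha/(\alpha+1)}+(\log N)/N)$ for every graphon of Hölder norm at most $L$. This is $O(K^{-2\alpha})$.

For $\alpha=1$, condition on the labels and probes. Block averaging is an orthogonal projection of rank $O(K^2)$, so its variance contributes $O(K^2/N^2)=O(K^{-2})$. Its squared bias is at most the squared error of the block-constant matrix $w(F(x_i),F(x_j))$, where $x_i=\lfloor KX_i\rfloor/K$. Since
$$|F(x_i)-U_i|\le\big(1/K+|X_i-g(U_i)|\big)/\ell,$$
that error has mean $O(K^{-2})$.

The sets $A,B$ are independent of $(\widehat\theta,\theta)$. Hence $\mathbb E\|\widehat\theta-\theta\|_{AB}^2\lesssim K^{-2\alpha}$.

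**The labels.** Projection onto a closed convex set containing $F$ does not increase the distance to $F$. So Lemma 2(a) gives $\mathbb E\|\widehat F-F\|^2\lesssim K^{-2}$. For $e_i=\widehat U_i-U_i$ we have
$$|e_i|\le|X_i-g(U_i)|/\ell+|(\widehat F-F)(g(U_i))|.$$
The variable $g(U_i)$ is independent of $\widehat F$ and has density at most $1/\ell$. Thus $\mathbb Ee_i^2\lesssim K^{-2}$.

**The fit.** Put $\Delta=\widehat w-w$. Since $w$ is a candidate in the minimization, the triangle inequality gives
$$\|\Delta(U_i,U_j)\|_{AB}\le2\|\widehat\theta-\theta\|_{AB}+2L\big\|(|e_i|+|e_j|)^\alpha\big\|_{AB}.$$
By Jensen's inequality, $\mathbb E\|\Delta(U_i,U_j)\|_{AB}^2\lesssim K^{-2\alpha}$.

**From the sample to the square.** Call a dyadic interval $I$ *rich* if it contains at least $K|I|/2$ labels from $A$. Starting with $[0,1]$, split an interval whenever both its halves are rich. This gives a finite partition into rich intervals. Let $I_A(u)$ be the part containing $u$, and define $I_B(v)$ in the same way.

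Chernoff's bound gives $\mathbb P(|I_A(u)|=2^{-s})\le2\exp(-K2^{-s}/16)$. Summing over $s$ gives $\mathbb E|I_A(u)|^2\lesssim K^{-2}$.

On each rectangle of the product partition, compare $\Delta$ with its values at the sample points in that rectangle. Richness yields
$$\|\Delta\|^2\le8\|\Delta(U_i,U_j)\|_{AB}^2+8L^2\iint\big(|I_A(u)|+|I_B(v)|\big)^{2\alpha}\,du\,dv.$$
Both terms have mean $O(K^{-2\alpha})$. ∎

### A.4 Proof of Lemma 3 for $\alpha>1$

Put $a=g(0)$, $b=g(1)$ and $\nu=\min(\alpha,2)$. Note that $N^{-\nu/2}\le K^{-\alpha}$. Extend $F|_{[a,b]}$ to a function $\bar F$ on $\mathbb R$, and $w$ to a function $\bar w$ on $\mathbb R^2$, both with bounded Hölder norm.

**A good event.** Let $t=K^{-1-(\alpha-1)/4}$. Then $Kt\to0$, while $t$ exceeds both $N^{-1/2}$ and $K^{-\alpha}$ by a power of $K$. Let $\mathcal Z$ be the set of multiples of $1/(rK)$ in $[a+1/K,b-1/K]$. Let $\mathcal E$ be the event that:

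1. $|X_i-g(U_i)|\le t$ and $|p_i-g(U_i)|\le t$ for all core vertices;
2. $|\check F(x)-F(x)|\le t$ for all $x\in\mathcal Z$;
3. the empirical distribution functions of the labels in $A$ and in $B$ are within $t$ of the uniform one.

By (2), Lemma 2(b) with large $q$, and the Dvoretzky–Kiefer–Wolfowitz inequality, $\mathbb P(\mathcal E^c)\lesssim K^{-2\alpha}$. The loss is at most $1$, so it suffices to work on $\mathcal E$.

**The labels.** On $\mathcal E$, the extreme probes $\min_iX_i$ and $\max_iX_i$ are within $O(t)$ of $a$ and $b$. All interpolation nodes therefore lie in $\mathcal Z$, and the nodes that determine $\widehat F(X_i)$ are within $4/K$ of $X_i$. Interpolation reproduces polynomials of degree $r$, so
$$|\widehat F(X_i)-\bar F(X_i)|\lesssim K^{-\alpha}+\sum_{x\in\mathcal Z:\,|x-X_i|\le4/K}|\check F(x)-F(x)|.$$
The right side is $O(t)$. By items 1 and 3, each node occurs for $O(N/K)$ indices $i$. Lemma 2(b) then shows that the mean square of the right side over the core has expectation $O(K^{-2\alpha})$ on $\mathcal E$.

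Write $\widehat U_i-U_i=\zeta_i+\rho_i$, where $\zeta_i=\bar F'(g(U_i))(X_i-p_i)$. Given $G$ and the labels, the $\zeta_i$ are independent and centered, with $L^q$ norms $O(N^{-1/2})$. Taylor's theorem gives
$$|\rho_i|\lesssim|\widehat F(X_i)-\bar F(X_i)|+|p_i-g(U_i)|+|X_i-g(U_i)|^\nu.$$
Consequently,
$$\max_i(|\zeta_i|+|\rho_i|)\lesssim t\ \text{ on }\mathcal E,\qquad\mathbb E\Big[\mathbf 1_{\mathcal E}\frac1N\sum_i\rho_i^2\Big]\lesssim K^{-2\alpha}.\tag{4}$$

**The design.** For $h\in\mathcal S$, let $M_k$ be the supremum of $|h|+|h'|/K$ on the $1/K$-neighborhood of the $k$th cell of $[0,1]$. Equivalence of norms on polynomials gives $K^{-1}\sum_kM_k^2\lesssim\|h\|^2$. Let $k(i)$ index the cell containing $U_i$. On $\mathcal E$,
$$|h(\widehat U_i)-h(U_i)|\le K|\zeta_i+\rho_i|\,M_{k(i)},\qquad\frac1N\sum_{i\in A}M_{k(i)}^2\lesssim\|h\|^2.\tag{5}$$
Integration by parts and item 3 also give
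$$\Big|\frac1N\sum_{i\in A}h(U_i)^2-\|h\|^2\Big|\le t\int_0^1|(h^2)'|\lesssim Kt\,\|h\|^2.$$
Since $Kt\to0$, it follows that $N^{-1}\sum_{i\in A}h(\widehat U_i)^2\ge\|h\|^2/2$ for large $K$. The same holds for $B$. Taking the Kronecker product of the two Gram matrices gives
$$\|h\|\le2\|h(\widehat U_i,\widehat U_j)\|_{AB}\qquad\text{for all }h\in\mathcal S\otimes\mathcal S.\tag{6}$$

**The fit.** Let $h_0\in\mathcal S\otimes\mathcal S$ be the cellwise Lagrange interpolant of $w$. It is within $O(K^{-\alpha})$ of $\bar w$ on $[-1/K,1+1/K]^2$. With $\xi_{ij}=G_{ij}-w(U_i,U_j)$, Taylor's theorem gives
$$G_{ij}-h_0(\widehat U_i,\widehat U_j)=\xi_{ij}-\partial_1w(U_i,U_j)\zeta_i-\partial_2w(U_i,U_j)\zeta_j+R_{ij},$$
where $|R_{ij}|\lesssim K^{-\alpha}+|\rho_i|+|\rho_j|+|\zeta_i|^\nu+|\zeta_j|^\nu$.

Let $\Pi_A$ be the orthogonal projection onto $\{(h(\widehat U_i))_{i\in A}:h\in\mathcal S\}$, and define $\Pi_B$ likewise. Least squares applies $\Pi_A\otimes\Pi_B$. By (6), it suffices to show that the projection of each term above has expected mean square $O(K^{-2\alpha})$ on $\mathcal E$.

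For $R$ this follows from (4). For $\xi$, condition on the labels, pool edges and probes, which determine $\mathcal E$ and the projection. The $\xi_{ij}$ remain independent and centered. The projection has rank $O(K^2)$, so they contribute $O(K^2/N^2)=O(K^{-2\alpha})$.

For the term containing $\zeta_i$, it suffices to apply $\Pi_A$ to each column. Fix $j$ and put $v_i=\partial_1w(U_i,U_j)\zeta_i$. Let $(\psi_k)$ be a basis of $\mathcal S$ that is orthonormal in $L^2[0,1]$. By the lower bound on the Gram matrix, (5) and the Cauchy–Schwarz inequality,
$$\begin{aligned}\frac1N\sum_i(\Pi_Av)_i^2&\le2\sup_{h\in\mathcal S,\,\|h\|=1}\Big(\frac1N\sum_ih(\widehat U_i)v_i\Big)^2\\&\lesssim\sum_k\Big(\frac1N\sum_i\psi_k(U_i)v_i\Big)^2+\frac{K^2}N\sum_i(\zeta_i+\rho_i)^2\zeta_i^2.\end{aligned}$$
The first term has mean $O(K/N^2)$, because the $\zeta_i$ are conditionally independent and centered. In the second, $K^2\zeta_i^2\lesssim1$ on $\mathcal E$, so its mean on $\mathcal E$ is $O(K^2/N^2+K^{-2\alpha})$ by (4). The term containing $\zeta_j$ is symmetric. ∎

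### A.5 Proof of Lemma 4

We use a form of Assouad's argument. Let $w_\omega\in\mathcal W_\alpha$ be indexed by $\omega\in\{0,1\}^D$, with values in $[1/8,7/8]$. Let $\omega^k$ denote $\omega$ with coordinate $k$ flipped. Suppose that:

- there are disjoint regions $\Omega_k$ on which $w_\omega$ depends only on $\omega_k$, with $\int_{\Omega_k}(w_\omega-w_{\omega^k})^2\ge s$;
- there are measure-preserving bijections $\pi_\omega$ such that the graphons $\widetilde w_\omega(u,v)=w_\omega(\pi_\omega u,\pi_\omega v)$ satisfy $\sum_k(\widetilde w_\omega-\widetilde w_{\omega^k})^2\le\lambda$ almost everywhere.

We claim that
$$20Q\lambda\le D\quad\Longrightarrow\quad R_\alpha(n,Q)\ge Ds/8.\tag{7}$$

The graphons $\widetilde w_\omega$ and $w_\omega$ generate the same random graph. Let $P_\omega$ be the joint law, under $\widetilde w_\omega$, of the labels, the algorithm's randomness and its transcript. We may assume that no entry is read twice.

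Bernoulli laws with means $x,y\in[1/8,7/8]$ have Kullback–Leibler divergence at most $10(x-y)^2$. The chain rule therefore gives
$$\sum_k\mathrm{KL}(P_\omega\,\|\,P_{\omega^k})\le10Q\lambda\le D/2.$$
By Pinsker's inequality, the average of $\mathrm{TV}(P_\omega,P_{\omega^k})$ over $k$ and $\omega$ is at most $1/2$. The expected losses on $\Omega_k$ under $\omega$ and $\omega^k$ add up to at least $(s/2)(1-\mathrm{TV}(P_\omega,P_{\omega^k}))$. Averaging over $\omega$ and summing over $k$ proves (7).

Let $w_*(u,v)=(1+u+v)/4$. Its Hölder norm is at most $3/4$, and its degree function has slope $1/4$. Fix a nonzero smooth function $\varphi$ supported in $(0,1)$, with $\int\varphi=0$. Below, $c_0$ and $c_1$ are sufficiently small constants.

**(a)** Add to $w_*$ the function
$$c_0K^{-\alpha}\sum_{k,l=0}^{K-1}\omega_{kl}\,\varphi(2Ku-k)\,\varphi(2Kv-K-l)$$
and its transpose. The degree function is unchanged, and the result lies in $\mathcal W_\alpha$. Take $\pi_\omega$ to be the identity. Then $D=K^2$, $s\asymp K^{-2\alpha-2}$ and $\lambda\lesssim K^{-2\alpha}$. Choosing $K=\lceil CQ^{1/(2\alpha+2)}\rceil$ in (7), with $C$ large, proves (a).

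**(b)** Divide $[0,1/2)$ into equal cells $I_0,\dots,I_{K-1}$. The function
$$b_\omega(u)=\sum_{k=0}^{K-1}\varphi(4Ku-2k-\omega_k)$$
has a bump in the left or right half of $I_k$, according to $\omega_k$. Put
$$w_\omega(u,v)=w_*(u,v)+c_0K^{-\alpha}\big[b_\omega(u)\varphi(2v-1)+\varphi(2u-1)b_\omega(v)\big].$$
Again the degree function is unchanged and $w_\omega\in\mathcal W_\alpha$. With $\Omega_k=I_k\times[1/2,1]$, we have $D=K$ and $s\asymp K^{-2\alpha-1}$.

Let $\pi_\omega$ exchange the two halves of $I_k$ by translation whenever $\omega_k=1$, and fix all other points. Then $b_\omega\circ\pi_\omega$ does not depend on $\omega$. So $\widetilde w_\omega$ depends on $\omega$ only through $w_*(\pi_\omega u,\pi_\omega v)$, and
$$|\widetilde w_\omega-\widetilde w_{\omega^k}|(u,v)\le\frac{\mathbf 1\{u\in I_k\}+\mathbf 1\{v\in I_k\}}{16K}.$$
Hence $\lambda\lesssim K^{-2}$. Choosing $K=\lceil CQ^{1/3}\rceil$ proves (b).

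**(c)** As in Proposition 3.4 of Klopp et al., we perturb the law of the labels. Let $K$ be even, with $\sqrt n\le K\le\sqrt n+2$, and put $\eta=c_1/K$. Fix a smooth function $\chi$ supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. Define
$$\tau(u)=u+\eta\chi(u),\qquad w_0=w_*+c_0K^{-\alpha}\cos\big(2\pi K(u+v)\big),\qquad w_1(u,v)=w_0(\tau u,\tau v).$$

Both graphons have Hölder norm at most $1$, and $w_0$ has the degree function of $w_*$. The density of $\tau(U)$ is $1+O(\eta)$, so $\int_0^1e^{2\pi iK\tau(v)}dv=O(\eta)$. The degree function of $w_1$ thus has derivative
$$\tau'/4+O(K^{1-\alpha}\eta)=1/4+O(c_1).$$
So both graphons lie in $\mathcal W_\alpha$.

A graph from $w_1$ is a graph from $w_0$ with labels $\tau(U_i)$. The divergence between the two graph laws is therefore $O(n\eta^2)=O(c_1^2)$. On $[1/4,3/4]^2$,
$$w_1-w_0=\eta/2-2c_0K^{-\alpha}\sin(2\pi c_1)\sin\big(2\pi K(u+v+\eta)\big).$$
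The two terms are orthogonal on this square because $K$ is even. Hence $\|w_1-w_0\|^2\gtrsim n^{-1}+n^{-\alpha}$, and the two-point bound proves (c). ∎

### A.6 Proof of Theorem 1

The lower bound is Lemma 4. For the upper bound, let $K$ be the largest power of two below
$$c\min\big\{n^{1/(2\max(\alpha,1))},\ Q^{1/(2\alpha+2)},\ Q^{1/3}\big\}.$$
For small $c$, (1) shows that PAS respects both budgets, and Lemma 3 gives the rate. If this $K$ is too small for Lemma 3 to apply, the claimed rate is bounded below by a constant, and $\widehat w=0$ attains it. ∎

### A.7 Proof of Theorem 2

By conditioning on its randomness, we may assume that the algorithm is deterministic. By padding, and reducing $Q$ to $\binom n2$ if necessary, we may assume that it reads exactly $Q$ distinct pairs $e_1,\dots,e_Q$. Let $Y_1,\dots,Y_Q$ be the answers.

We work under $H_0$. The $Y_t$ are then independent uniform signs, and $e_t$ is determined by $\mathcal F_{t-1}=\sigma(Y_1,\dots,Y_{t-1})$.

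For a vertex set $S$, write $z_S=\prod_{i\in S}z_i$ and define
$$c_t(S)=2^{-n}\sum_{z\in\{\pm1\}^n}z_S\prod_{s\le t}(1+\varepsilon Y_sz_{e_s}).$$
The likelihood ratio of the transcript is $\Lambda=c_Q(\emptyset)$. We have $c_0(S)=\mathbf 1\{S=\emptyset\}$ and
$$c_t(S)=c_{t-1}(S)+\varepsilon Y_t\,c_{t-1}(S\triangle e_t).\tag{8}$$

**Charges on vertices.** Let $d_t(i)$ be the number of pairs among $e_1,\dots,e_t$ that contain $i$. If $e_t=\{i,j\}$, set
$$b_t(i)=\sqrt{d_t(j)/d_t(i)},\qquad b_t(j)=1/b_t(i),$$
and set $b_t=0$ at all other vertices. Let $B_t(i)=\sum_{s\le t}b_s(i)$, and put $H=\sqrt{Q(1+\log Q)}$.

Let $j_1,j_2,\dots$ be the successive partners of a vertex $i$. They are distinct, so $\sum_kd_Q(j_k)\le2Q$. By the Cauchy–Schwarz inequality,
$$B_Q(i)\le\sum_k\sqrt{d_Q(j_k)/k}\le\sqrt2\,H.\tag{9}$$

**Charges on sets.** Define
$$a_t(S)=\begin{cases}(|S|+2)/\sqrt Q,&S\cap e_t=\emptyset,\\ b_t(i),&S\cap e_t=\{i\},\\ \sqrt Q/|S|,&e_t\subseteq S.\end{cases}$$
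In every case,
$$a_t(S)\,a_t(S\triangle e_t)=1.\tag{10}$$

Let $E_t(S)$ count the pairs among $e_1,\dots,e_t$ that lie inside $S$. With the convention $0/0=0$, put
$$A_t(S)=\frac{t(|S|+2)}{\sqrt Q}+\sum_{i\in S}B_t(i)+\sqrt Q\,\frac{E_t(S)}{|S|}.$$
Each of the three terms is nondecreasing in $t$, and each accounts for one case of $a_t$. Hence
$$A_t(S)-A_{t-1}(S)\ge a_t(S).\tag{11}$$

The queried pairs are distinct. So $E_t(S)\le\binom{|S|}2$, and adding a vertex to $S$ increases $E_t(S)$ by at most $|S|$. Adding a vertex therefore changes $E_t(S)/|S|$ by at most $1$. Together with (9), it changes $A_t(S)$ by at most $2\sqrt Q+\sqrt2H\le4H$.

Define the weights $W_t(S)=\exp(-9\varepsilon^2A_t(S))$, which are $\mathcal F_{t-1}$-measurable. Since $\varepsilon^2H\le1/200$,
$$W_t(S\triangle e_t)\le e^{72\varepsilon^2H}\,W_t(S)\le2W_t(S).\tag{12}$$

**The potential.** Let $\Phi_t=\sum_SW_t(S)\,c_t(S)^4$, so that $\Phi_0=1$. Abbreviate $S'=S\triangle e_t$ and $c=c_{t-1}$. By (8),
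$$\mathbb E[c_t(S)^4\mid\mathcal F_{t-1}]=c(S)^4+6\varepsilon^2c(S)^2c(S')^2+\varepsilon^4c(S')^4.$$
By (10),
$$2c(S)^2c(S')^2\le a_t(S)c(S)^4+a_t(S')c(S')^4.$$
Multiply by $W_t(S)$ and sum over $S$. Reindex the terms containing $c(S')^4$ by the involution $S\mapsto S'$. Using (12) and then (11), we obtain
$$\mathbb E[\Phi_t\mid\mathcal F_{t-1}]\le\sum_SW_t(S)\big(1+9\varepsilon^2a_t(S)+2\varepsilon^4\big)c(S)^4\le e^{2\varepsilon^4}\Phi_{t-1}.$$

Thus $\mathbb E\Phi_Q\le e^{2Q\varepsilon^4}$. Keep only the term $S=\emptyset$, for which $A_Q(\emptyset)=2\sqrt Q$. This gives
$$\mathbb E\Lambda^4\le\exp\big(18\varepsilon^2\sqrt Q+2Q\varepsilon^4\big)\le e^{1/10}.$$
Since $\mathbb E\Lambda=1$, the total variation distance is at most
$$\tfrac12\sqrt{\mathbb E\Lambda^2-1}\le\tfrac12\sqrt{e^{1/20}-1}<\tfrac18.\qquad∎$$

### A.8 Proof of Theorem 3

Choose $\varepsilon>0$ so that equality holds in the hypothesis of Theorem 2. Let
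$$v_0(x,y)=\tfrac12,\qquad v_1(x,y)=\tfrac12+\tfrac\varepsilon2(2x-1)(2y-1).$$
The sign and the absolute value of $2U_i-1$ are independent and uniform. We can therefore simulate queries to these graphons from the signs $Y$. Draw independent uniform $r_i\in[0,1]$. Answer a query $\{i,j\}$ with $(1+Y_{ij})/2$ with probability $r_ir_j$, and with a fair coin otherwise. This produces $v_0$ under $H_0$ and $v_1$ under $H_1$. By Theorem 2, the two transcripts are within total variation distance $1/8$.

Now put $w_k(x,y)=v_k(x,y)+\varepsilon^2(x+y-1)$ for $k=0,1$. Both are polynomial graphons with Hölder norm at most $1$. Both have the strictly increasing degree function $1/2+\varepsilon^2(x-1/2)$.

Given the labels, each query contributes at most $5\varepsilon^4$ to the divergence between the transcripts under $w_k$ and $v_k$. Their total variation distance is thus at most $\sqrt{5Q\varepsilon^4/2}<1/100$. So the transcripts under $w_0$ and $w_1$ are within distance $1/4$.

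The functional $h\mapsto\|h-1/2\|$ is $1$-Lipschitz for $\delta_2$. Its values at $w_1$ and $w_0$ differ by at least $\varepsilon/6-2\varepsilon^2/\sqrt6\ge\varepsilon/10$. The two-point bound gives risk at least $\frac14(\varepsilon/10)^2(1-\frac14)$ at one of the two graphons. ∎

### A.9 Proof of Corollary 2

Give $Y$ a zero diagonal. With probability tending to one, its largest eigenvalue is $O(\sqrt n)$ under $H_0$, and at least $z^\top Yz/n=(\varepsilon-o(1))n$ under $H_1$. Comparing the estimate with $\varepsilon n/2$ separates the hypotheses with advantage $1/3-o(1)>1/8$. Theorem 2 then forces $Q(1+\log Q)>(200\varepsilon^2)^{-2}$. ∎
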